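# (α, k)-anonymization of binary tables: optimal inapproximability and the number of attributes

Claude

*Autonomous unpublished manuscript*

**Abstract** The (α, k)-anonymity model of Wong, Li, Fu and Wang requires every equivalence class E of a published table to have at least k tuples, at most ⌈α|E|⌉ of them sensitive. Its authors proved that minimizing the number of suppressed entries is NP-hard for a binary alphabet. We strengthen this theorem for binary tables with n tuples and m quasi-identifier attributes. For every fixed k ≥ 2, with α part of the input, approximation within (nm)^{1−ε} is NP-hard, even when the overall frequency of the sensitive value is at most α. Ratio nm is trivial for such tables. Without the frequency condition, it is NP-complete to decide whether any anonymization exists, for every fixed rational α and k ≥ 3. These two results depend on the ceiling. With or without the ceiling, for fixed rational α and k ≥ 3, we solve the problem exactly in time 2^{O(m2^m)}n^{O(1)}, and show that time 2^{o(2^m/m)}n^{O(1)} would contradict the Exponential Time Hypothesis.

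**Keywords:** anonymity, data publishing, suppression, inapproximability, hypercube

## 1 Introduction

A publisher of personal data must hide both who a record belongs to and what it says about that person. Wong, Li, Fu and Wang [20] address the two needs with (α, k)-anonymity. Entries of the quasi-identifier are replaced by stars until each class of identical rows is large and has few sensitive tuples. Their Theorem 1 says that using the fewest stars is NP-hard for a binary alphabet. Its proof takes α = 0.5 and k = 12 and uses one attribute for each vertex of a graph. It leaves open how well the optimum can be approximated, and whether tables with few attributes are easier.

The model allows ⌈α|E|⌉ sensitive tuples in a class E [20, Definition 5]. The ceiling is meant to avoid needless generalization, but it has a side effect. For example, take α = 0.5 and k = 2 in Table 1.

| Smoker | Urban | Illness | Published quasi-identifier |
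|---|---|---|---|
| 0 | 0 | HIV | 0 ∗ |
| 0 | 0 | HIV | 0 ∗ |
| 0 | 1 | flu | 0 ∗ |
| 0 | 0 | HIV | ∗ ∗ |
| 0 | 0 | HIV | ∗ ∗ |
| 0 | 1 | flu | ∗ ∗ |

**Table 1** A Data Set and a (0.5, 2)-anonymization

Each half of the table is a legal class. The halves cannot both be published as (0, ∗), since they would merge into a class of six with four HIV patients. If a third copy of the same three tuples is added, no anonymization remains. Published patterns are therefore a limited resource. Two of our reductions use up all patterns except a chosen few, and encode a hard problem in those that are left.

The closest work on approximation concerns k-anonymity, the special case with no sensitive tuples. It is NP-hard [17] and has an O(k)-approximation [2]. For fixed k it has an O(log k)-approximation [18]. Bonizzoni, Della Vedova and Dondi [8] proved APX-hardness for binary tables and k = 3. This carries over to (α, k)-anonymity, and we know of no published lower bound for that model beyond a constant factor. For l-diversity, Dondi, Mauri and Zoppis [10] exclude a factor c ln l. Our bound is almost linear in the size of the table, already for k = 2, where k-anonymity is solvable exactly in polynomial time [7].

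Narrow tables have also been studied. Chakaravarthy, Pandit and Sabharwal [9] proved k-anonymity hard for three attributes over a large alphabet. They asked what happens when the alphabet and the number of attributes are both small, and gave a polynomial algorithm when both are constant. For binary tables, the algorithm of Blocki and Williams [7] takes time 2^{O(k²4^m)} + O(nm), and that of Beretta et al. [6] takes time O(2^{3^m}kmn²). For fixed k we reduce the exponent to O(2^m). Under the Exponential Time Hypothesis (ETH), this is optimal up to a factor O(m) when k ≥ 3.

**Our Contributions:** All statements concern suppression in binary tables.

- For the model with the ceiling, every fixed k ≥ 2 and α in the input, approximation within (nm)^{1−ε} is NP-hard. This holds even when the overall sensitive frequency is at most α, and the exponent is then optimal (Section 4).
- For the same model without the frequency condition, the existence of an anonymization is NP-complete for every fixed rational α and k ≥ 3. So at α = 0.5 and k = 12, Theorem 1 of [20] stays true with the cost bound removed (Section 5).
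- With or without the ceiling, and for plain k-anonymity, the problem is NP-hard with m ≤ log n attributes for every fixed k ≥ 3. Assuming ETH, for such k and fixed rational α, polynomial solvability ends at m = log log n ± O(log log log n) (Section 6).

## 2 Problem Definition

A data set D is a multiset of n tuples. Each tuple has a quasi-identifier value in {0,1}^m, called its *point*, and is either *sensitive* or *plain*. We write s(E) for the number of sensitive tuples in a set E. Throughout, α = p/q is a fraction in lowest terms with 0 < α < 1, and logarithms are to base 2.

The hypercube Q_m is the graph on {0,1}^m in which two points are adjacent when they differ in one bit. A pattern in {0,1,∗}^m describes a *face* of Q_m, namely the set of points that match it. There are 3^m faces. The dimension of a face is its number of stars.

**Definition 1 (Recoding)** A *recoding* assigns to every tuple a face containing its point. The tuples assigned to one face, if there are any, form a *class*. The *cost* of the recoding is the total number of stars over all tuples.

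For example, the recoding in Table 1 has two classes and cost 9.

**Definition 2 (Valid Set)** A set E of at least k tuples is *valid* under the *rounded rule* if s(E) ≤ ⌈α|E|⌉. It is valid under the *strict rule* if s(E) ≤ α|E|. An *(α, k)-anonymization* is a recoding whose classes are all valid.

The strict rule is Definition 4 of [20]. The rounded rule is Definition 5, which replaces it there. We use the rounded rule unless we say otherwise.

**Definition 3 (Excess)** The *excess* of E is ex(E) = s(E) − α|E|.

Excess is additive over disjoint sets and is always a multiple of 1/q. The strict rule says ex(E) ≤ 0, and the rounded rule says ex(E) < 1. For example, each class of Table 1 has excess 0.5, so their union is not valid.

(α, k)-ANONYMIZATION: Given D and an integer C, does D have an (α, k)-anonymization of cost at most C?

We write OPT for the minimum cost. We call D *eligible* if n ≥ k and s(D) ≤ αn. The latter is the condition on α recommended in [20, Lemma 1]. An eligible table can always be anonymized by suppressing everything.

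## 3 Placing a Graph in the Hypercube

Two of our reductions draw a graph in Q_m with no unwanted adjacencies. Benjamini, Kalifa and Tzalik [5] showed that Q_m contains as a minor every graph with at most c2^m/m edges and no isolated vertices. Hogan et al. [13] showed that this order is optimal. We need an *induced* subdivision with the same order of size, and we obtain it by routing permutations. We use two classical facts.

- **Routing** [4]. Every permutation of {0,1}^r is a composition of 2r − 1 permutations, each of which changes only one fixed coordinate. These can be computed in time polynomial in 2^r.
- **Snakes** (Evdokimov; see [1]). For some constant c > 0, every Q_d has an induced path with at least c2^d vertices.

**Lemma 1 (Induced Subdivision)** *Given a simple cubic graph G with v vertices, we can compute in polynomial time an integer m with 2^m = O(v log v) and a set H ⊆ {0,1}^m with the following property. The subgraph of Q_m induced by H is obtained from G by replacing every edge with a path of even length.*

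**Proof:** Let r be the least integer with 2^{r−3} ≥ 3v/2. Give the vertices u of G distinct odd-weight names a_u ∈ {0,1}^{r−2}. Likewise give the edges e distinct odd-weight names a_e ∈ {0,1}^{r−2}.

A *track* is an even-weight word of length r + 1. It is determined by its first r bits, and distinct tracks are at distance at least 2. Create a token for every incident pair (u, e). The three tokens of u start on the tracks a_u100, a_u010 and a_u001. The two tokens of e must end on a_e100 and a_e010.

Extend this assignment to a permutation of all tracks, and apply the routing fact to the first r bits. We obtain 2r − 1 stages. Each stage has an index i ≤ r such that every token either stays or flips bits i and r + 1. After each stage the tokens are on distinct tracks.

Append five *tag* bits, initially zero, to every token. In a given stage, the tokens that stay form one group. The others form four groups according to their bits i and r + 1. We carry out the stage in three moves:

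1. The tokens of group j set tag bit j, for j = 1, …, 5.
2. The moving tokens flip bit i and then bit r + 1.
3. All tokens clear their tags.

In each move, a token follows an induced path of length at most 2 in Q_{r+6}. Points visited by different tokens during the same move are at distance at least 2. In moves 1 and 3 this holds because the tracks are distinct. In move 2, tokens of different groups differ in two tag bits, and stationary tokens remain on distinct tracks. Two moving tokens of one group start with the same bits i and r + 1, so they differ in two other bits, which do not change.

Let M = 3(2r − 1) be the number of moves. Define layers L_0, …, L_{2M+2} ⊆ {0,1}^{r+6} as follows.

- For 0 ≤ j ≤ M, layer L_{2j+1} is the set of token positions after j moves.
- For 1 ≤ j ≤ M, layer L_{2j} is the set of points visited during move j.
- Layer L_0 is L_1 together with all points a_u0^8.
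- Layer L_{2M+2} is L_{2M+1} together with all points a_e0^8.

Distinct names are at distance at least 2. Hence the only edges in L_0 join a_u0^8 to the three tokens of u. The only edges in L_{2M+2} join a_e0^8 to the two tokens of e.

By the snake fact, there is an induced path z_0, …, z_{2M+2} in some Q_d with 2^d = O(r). We find it by trying all 2^{2^d} = v^{O(1)} vertex subsets. Put

H = ⋃_j L_j × {z_j} and m = r + 6 + d.

Points in different layers are adjacent exactly when the layers are consecutive and the first r + 6 bits agree. So the token (u, e) traces a path from (a_u0^8, z_0) to (a_e0^8, z_{2M+2}). These paths are internally disjoint, and H induces no other edges. Thus H induces a subdivision of G. The points (a_u0^8, z_0) all have the same weight parity, so the paths between them have even length. Finally, 2^m = O(r2^r) = O(v log v). □

We identify each vertex of G with its point in H and call it a *branch point*.

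## 4 Approximation

### 4.1 Lower Bound

**Theorem 1** *Fix k ≥ 2 and 0 < ε < 1. Under the rounded rule, with α part of the input, it is NP-hard to approximate OPT within (nm)^{1−ε}. This holds for eligible binary tables with m ≤ ε log n and with 1/α an integer.*

**Proof:** We reduce from the following NP-complete problem [12].

CUBIC VERTEX COVER: Given a simple cubic graph G with vertex set V and an integer τ ≤ |V|, is there a set of τ vertices that meets every edge?

As in [9], a vertex is represented by a group of tuples that must be broken up before it can serve its edges. Here, breaking it up also releases a sensitive tuple, which needs a pattern of its own.

*The faces.* Apply Lemma 1 to obtain a subset of {0,1}^{m_0}. Append h = ⌈log |V|⌉ ≥ 2 zeros to each of its points. Call the result H, and put m = m_0 + h. Note that 3^m is polynomial in |V|.

A face is *inner* if it is contained in H, and *outer* otherwise. Since H induces no 4-cycle, the inner faces are the vertices and edges of the subdivision. An edge e = uu′ of G has become a path u = y_0, y_1, …, y_t, y_{t+1} = u′, where t = t_e ≥ 1. We call its t internal points and t + 1 edges the *faces of e*. The number of inner faces is therefore |V| + Σ_e(2t_e + 1).

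Each of the 2^h patterns ∗^{m_0}y with y ∈ {0,∗}^h is an outer face containing all of H. Choose τ of them and call them *spare*. Let z = 1^m. Neither z nor any neighbour of z is in H. So every outer face other than {z} has a point outside H ∪ {z}.

*The table.* Put

B = km3^m, c = ⌈3/ε⌉, ℓ = B^c, α = 1/ℓ.

A *bundle* is a set of k − 1 plain tuples at one point. A *unit* is a bundle together with one sensitive tuple at the same point. The table consists of the following tuples.

1. For each outer face that is not spare, one unit at a point of that face outside H. The point z is used only for the face {z}.
2. For each edge e of G, two units at each of y_1, …, y_t, and one more sensitive tuple at y_1.
3. At each branch point, 2 sensitive and ℓ − 1 plain tuples.
4. At z, a further ℓσ plain tuples, where σ is the number of sensitive tuples created in steps 1–3.

Comparing steps 1–3 with the count of inner faces gives

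σ = 3^m + |V| − τ.  (1)

Step 4 makes the table eligible. Since 2|V| ≤ σ ≤ 2·3^m and k ≤ ℓ, we have

ℓ ≤ n ≤ kσ + (ℓ + 1)|V| + ℓσ ≤ 3ℓσ ≤ 6ℓ3^m.

So the construction takes polynomial time, and nm ≤ 3Bℓ ≤ B^{c+2}. Also n ≥ 2^{cm}, which gives m ≤ ε log n.

*Suppose G has a vertex cover W of size τ.* We show that OPT ≤ B. Assign each unit of step 1 to its own face, and leave the tuples of step 4 unsuppressed.

Consider an edge e = uu′. Give one sensitive tuple from y_i to each of the faces {y_i} and {y_i, y_{i+1}}, for 1 ≤ i ≤ t. Give the third sensitive tuple of y_1 to {y_0, y_1}. The bundles are distributed as follows.

- If u ∈ W, the two bundles of y_i go to {y_i} and {y_i, y_{i+1}}, and u supplies a bundle to {y_0, y_1}.
- Otherwise u′ ∈ W. The two bundles of y_i go to {y_i} and {y_{i−1}, y_i}, and u′ supplies a bundle to {y_t, y_{t+1}}.

Every face of e now has k tuples, one of them sensitive.

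Each vertex of W also sends one unit to a spare face of its own. It keeps one sensitive tuple and at least ℓ − 1 − 4(k − 1) ≥ k − 1 plain tuples, all unsuppressed. Each vertex outside W keeps all its ℓ + 1 tuples, which form a valid class because ⌈α(ℓ + 1)⌉ = 2.

All these classes are valid and use different faces. Every class with a star has exactly k tuples. So the cost is at most km3^m = B.

*Suppose there is an anonymization of cost at most ℓ.* We show that G has a vertex cover of size at most τ.

A valid class with two or more sensitive tuples has more than ℓ tuples. By the cost bound it has no star, so all its tuples come from one point. This point is not z, which has only one sensitive tuple. Every other point that is not a branch point has at most k3^m ≤ ℓ tuples. Hence such a class consists of *all* ℓ + 1 tuples of a branch point. Call that branch point *closed*, and let W be the set of branch points that are not closed.

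Let e be an edge with both ends closed. The faces of e can receive tuples only from its t internal points, which hold 2t(k − 1) plain tuples. A class on one of these faces has at most one sensitive tuple. If it has one, it also needs k − 1 ≥ 1 plain tuples. So at least one of the 2t + 1 faces of e receives no sensitive tuple.

Let f be the number of edges with both ends closed. Every face receives at most one sensitive tuple, except that the |V| − |W| closed points receive two. At least f faces receive none. Thus

σ ≤ 3^m + |V| − |W| − f.

By (1), |W| + f ≤ τ. Adding to W one end of each of the f edges gives the required cover.

It is therefore NP-hard to distinguish OPT ≤ B from OPT > ℓ. The theorem follows, since

(nm)^{1−ε} ≤ B^{(c+2)(1−ε)} ≤ B^{c−1} = ℓ/B. □

### 4.2 Upper Bounds

An eligible table can be published unchanged if it is already anonymous, and fully suppressed otherwise. This has ratio at most nm, so the exponent in Theorem 1 is optimal. The next lemma shows that α must be part of the input in that theorem.

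**Lemma 2** *For eligible tables under the rounded rule, OPT can be approximated within 4k²qm in polynomial time.*

**Proof:** At each point, remove as few tuples as possible so that the rest is empty or valid. Let L be the total number removed. Then OPT ≥ L, and we may assume L ≥ 1. Put the removed tuples in a pool that will be fully suppressed. The other classes stay unsuppressed.

While the pool has fewer than k tuples, choose another class. If it has exactly k tuples, move all of them to the pool. Otherwise move one tuple, a sensitive one if possible. The remaining classes stay valid. Afterwards the pool has P ≤ max(L, 2k) ≤ 2kL tuples.

While the pool has positive excess, some other class has negative excess, because ex(D) ≤ 0. If that class has exactly k tuples, move all of them. Otherwise move one plain tuple, which leaves the class with excess below α. Each step adds at most k tuples to the pool and lowers its excess by at least 1/q. So there are at most qP steps. The final pool is valid and has at most P(1 + kq) ≤ 4k²qL tuples, each with m stars. □

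For fixed k and α = 1/ℓ this ratio is O(m/α). On the tables of Theorem 1 we have m = O(log(1/α)), and ratio (1/α)^{1−ε} is NP-hard. So on those tables the exponent of 1/α is optimal too.

## 5 Existence of an Anonymization

We now fix both parameters and allow any table, as the decision problem in [20] does.

**Theorem 2** *Fix a rational α and an integer k ≥ 3. Under the rounded rule, it is NP-complete to decide whether a binary table has any (α, k)-anonymization. The same holds for k = 2 when 1/3 < α ≤ 1/2.*

**Proof:** Membership in NP is clear. We reduce from the following NP-complete problem [12].

3-DIMENSIONAL MATCHING: Given disjoint sets X_1, X_2, X_3 of size ν ≥ 2 and a set T ⊆ X_1 × X_2 × X_3, can X_1 ∪ X_2 ∪ X_3 be partitioned into triples of T?

We use two extremal kinds of valid set. First, a valid set has excess at most γ = 1 − 1/q. This bound is attained: take j ≥ k with pj ≡ 1 (mod q), and take j tuples of which ⌈αj⌉ are sensitive. Call a valid set of excess γ *full*.

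Second, let ρ be the maximum of ⌈αj⌉/j over j ≥ k. The maximum exists and exceeds α, because the ratio tends to α and exceeds α for a full set. Let a be the least j ≥ k that attains it. A valid set E has ex(E) ≤ (ρ − α)|E|, and equality implies |E| ≥ a.

We have a ≥ 3. This is immediate if k ≥ 3. In the remaining case, j = 2 gives ratio 1/2 and j = 3 gives ratio 2/3. So we can divide a set of a tuples, ρa of them sensitive, into three nonempty parts A_1, A_2, A_3.

Put h = ⌈log ν⌉ and m = 6h, and divide the attributes into three segments of length 2h. Number the elements of each X_i from 0. Let w(x) be the h-bit number of x followed by its bitwise complement. The point of x ∈ X_i has w(x) in segment i and zeros elsewhere. Place a copy of A_i at this point. We call these aν tuples the *element tuples*.

For t = (x_1, x_2, x_3) ∈ T, let F_t be the face of all points that are coordinatewise at most w(x_1)w(x_2)w(x_3). The words w(x) all have weight h, so F_t contains the points of x_1, x_2, x_3 and of no other element. Let H be the union of the faces F_t. As before, a face is inner if it is contained in H, and outer otherwise. The largest point of an inner face lies in some F_t, and then the whole face lies in F_t.

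For every outer face, place a full set of constant size at one of its points outside H. Let N be the number of outer faces. The table has polynomial size, and

ex(D) = γN + (ρ − α)aν.  (2)

Suppose a matching exists. Assign each full set to its outer face. For each matched triple t, assign the tuples of its three elements to F_t. These faces are distinct, so we obtain an anonymization.

Suppose an anonymization exists. The classes on outer faces have total excess at most γN. The classes on inner faces contain only element tuples, so their total excess is at most (ρ − α)aν. By (2), both bounds are attained. Hence every element tuple is in a class on an inner face, and every such class has at least a tuples. Each of these classes lies in some F_t, which contains only a tuples. So it consists of all the tuples of the three elements of t. These triples form a matching. □

The theorem covers (α, k) = (0.5, 12), used in the hardness proof of [20], and (0.5, 2), the default in its experiments. For these parameters no polynomial algorithm achieves any finite ratio on all feasible tables, unless P = NP.

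## 6 Tables with Few Attributes

The results of this section hold for both rules.

### 6.1 Lower Bound

We use ETH through its consequence that 3-SAT with ν clauses cannot be solved in time 2^{o(ν)} [14].

**Theorem 3** *Fix k ≥ 3, any α and either rule. Then (α, k)-ANONYMIZATION is NP-complete for binary tables with m ≤ log n. Assuming ETH, it cannot be solved in time 2^{o(2^m/m)}n^{O(1)}. Both statements hold for tables with no sensitive tuples, that is, for k-anonymity.*

**Proof:** We start from the following problem [19].

MONOTONE 1-IN-3 SAT: Given ν clauses R(x, y, z), each a list of three variables, is there an assignment that makes exactly one entry of each list true?

The standard reduction from 3-SAT has linear size. Indeed, R(f, f, g) makes f false, and R(x, x′, f) then makes x′ the negation of x. A clause a ∨ b ∨ c is replaced by R(¬a, u_1, u_2), R(b, u_2, u_3) and R(¬c, u_3, u_4), with new variables u_i. So the problem is NP-hard, and ETH excludes time 2^{o(ν)}. By repeating clauses, we may assume that every variable occurs at least twice.

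*An orientation problem.* We build a simple cubic graph G with edge weights 1 and 2. Call an orientation *balanced* if every vertex has incoming weight exactly 2. The device of a vertex that takes either one heavy item or two light items comes from scheduling and graph balancing [16, 11].

For a variable x with t occurrences, take a cycle x_1, x′_1, …, x_t, x′_t of weight-1 edges. For each clause J, take three vertices J_0, J_1, J_2. If occurrence i of x is in J, add a new vertex x″_i. Join x_i to J_0 and x′_i to x″_i by edges of weight 2. Join x″_i to J_1 and J_2 by edges of weight 1. The graph has 12ν vertices.

In a balanced orientation, a cycle vertex receives either both its cycle edges or only its weight-2 edge. These two states alternate around the cycle. Say that x is true if the vertices x_i receive the cycle edges. Balance at the vertices x_i, x′_i and x″_i then determines all their edges:

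- An occurrence of a true variable sends weight 2 to J_0 and nothing to J_1 or J_2.
- An occurrence of a false variable sends nothing to J_0 and weight 1 to each of J_1 and J_2.

So J_0, J_1 and J_2 are all balanced exactly when J has one true entry. Hence G has a balanced orientation if and only if the formula is satisfiable. Note also that the total edge weight is 24ν, twice the number of vertices.

*The table.* Apply Lemma 1 to G. On each path of H, call a point *odd* or *even* according to its distance from the ends. This is well defined since the paths have even length. Place 2 tuples at every branch point. On the path of an edge of weight w, place k − w tuples at every odd point and w tuples at every internal even point. All tuples are plain.

A path with j odd points has jk − w tuples at its internal points. The branch points together hold as many tuples as the total edge weight. So the table has n_0 = kN tuples, where N is the total number of odd points. Set C = n_0.

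Suppose G has a balanced orientation. On each path, let every odd point form a class with w tuples from its neighbour towards the head of the edge. This uses every tuple exactly once. Every class has k tuples and one star per tuple, so the cost is C.

Suppose there is an anonymization of cost at most C. Every point holds fewer than k tuples, so every tuple has at least one star, and hence exactly one. Each class therefore lies on an edge of Q_m and uses tuples from both ends. This is an edge of the subdivision, so exactly one of its ends is odd.

There are at most n_0/k = N classes, and each of the N odd points contributes to at least one. So every odd point contributes to exactly one class, and that class has exactly k tuples. In other words, each odd point takes w tuples from a single neighbour.

On a path with j odd points, each of the j − 1 internal even points is emptied by exactly one odd point. The one remaining odd point takes w tuples from an end of the path. Orient the edge towards that end. Every branch point gives away exactly 2 tuples, so the orientation is balanced.

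We have ν ≤ 2^m = O(ν log ν), and so 2^m/m = O(ν). Also n_0 ≤ k2^m. The ETH bound follows.

Finally, we may add any number, at least k, of plain tuples at one point outside H, keeping C = n_0. The original tuples exhaust the budget, so the new ones stay unsuppressed and the answer does not change. Adding k2^m of them gives m ≤ log n. □

### 6.2 Exact Algorithm

Fix α = p/q and k, and put K = kq + k + q. A *block* is a set of at most K tuples that is valid under the strict rule.

**Lemma 3 (Splitting Property)** *Under either rule, a valid set is the disjoint union of one valid set of at most K tuples and some blocks. Adding a block to a valid set keeps it valid.*

**Proof:** The second statement holds because a block has excess at most 0. For the first, let E be valid with |E| > K. It suffices to remove one block and leave a valid set.

The set E has at least k(q − p) plain tuples, since otherwise ex(E) > (1 − α)(|E| − kq) ≥ 1. If s(E) ≥ kp, remove kp sensitive and k(q − p) plain tuples. This block has excess 0, and at least k tuples remain. If s(E) < kp, remove k plain tuples. More than kq tuples remain, so their excess is negative. □

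**Theorem 4** *For fixed rational α and fixed k, the optimum for a binary table can be computed in time 2^{O(2^m)}n^{O(1)} under the strict rule, and in time 2^{O(m2^m)}n^{O(1)} under the rounded rule.*

**Proof:** We apply the halving method of Jansen and Rohwedder [15]. It uses the Beck–Fiala theorem [3]: any finite family of vectors of ℓ_1-norm at most K can be given signs so that the signed sum has ℓ_∞-norm at most 2K.

Describe a set of tuples by its count vector, which has d = 2^{m+1} entries, one for each point and sensitivity. Let b be the count vector of D. The cost of a block is its size times the dimension of the smallest face containing it. Let f(y) be the least cost of a partition of y into blocks, with f(0) = 0 and f(y) = ∞ if there is no such partition. There are 2^{O(m)} different blocks.

To compute f(b), let S_j be the set of nonnegative integer vectors within ℓ_∞-distance 2K of b/2^j. It has at most (4K + 1)^d members. Let y ∈ S_j with f(y) finite, and apply the Beck–Fiala theorem to the blocks of an optimal partition of y. They split into two families whose sums are within K of y/2, and hence lie in S_{j+1}. Conversely, partitions of two vectors combine to a partition of their sum. So for every y ∈ S_j,

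f(y) = min { f(y′) + f(y″) : y′, y″ ∈ S_{j+1}, y′ + y″ = y }.

For j = ⌈log n⌉, the vectors in S_j have entries at most 2K + 1. We tabulate f on all vectors with such entries by removing one block at a time. The recurrence then gives f(b) in time 2^{O(2^m)}n^{O(1)}. Under the strict rule, OPT = f(b) by Lemma 3.

For the rounded rule, consider choosing for each face at most one valid set of at most K tuples inside that face. The cost of such a set is its size times the dimension of the face. Let g(y) be the least total cost of a choice with count vector y. By Lemma 3,

OPT = min { g(y) + f(b − y) : 0 ≤ y ≤ b }.

If g(y) is finite, the entries of y are at most K3^m. So there are only 2^{O(m2^m)} relevant vectors y. We tabulate g by a dynamic program that scans the 3^m faces and keeps the count vector chosen so far. We then compute each f(b − y) by the method above. □

**Corollary 1** *Fix a rational α, an integer k ≥ 3 and either rule. Binary (α, k)-ANONYMIZATION is solvable in polynomial time when m ≤ log log n − log log log n. Assuming ETH, it is not solvable in polynomial time on the tables with m ≤ log log n + 2 log log log n.*

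**Proof:** In the first case m2^m ≤ log n for large n, and Theorem 4 applies.

For the second, pad the table of Theorem 3 to n = 2^{⌈4·2^m/m²⌉} tuples, as at the end of that proof. For large m,

log log n ≥ m + 2 − 2 log m ≥ m/2.

Hence log log n + 2 log log log n ≥ m. Since n = 2^{o(2^m/m)}, a polynomial algorithm would solve MONOTONE 1-IN-3 SAT in time 2^{o(ν)}. □

## 7 Conclusion

For (α, k)-anonymity as defined in [20], with fixed k ≥ 2 and α in the input, no polynomial algorithm improves on the trivial ratio nm for eligible binary tables by a polynomial factor, unless P = NP. For fixed rational α and k ≥ 3, even the existence of an anonymization of an arbitrary binary table is NP-complete.

Both results come from the ceiling, and we do not claim them for the strict rule. Under that rule an anonymization exists exactly when the table is eligible. The bounds on the number of attributes hold for both rules. Assuming ETH, they determine the exponent of the best exact running time up to a factor O(m) for the strict rule and O(m²) for the rounded rule.

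## References

1. H. L. Abbott and M. Katchalski. On the snake in the box problem. *J. Combinatorial Theory B*, 45, 1988.
2. G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Anonymizing tables. In *ICDT*, 2005.
3. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.
4. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
5. I. Benjamini, O. Kalifa, and E. Tzalik. Hypercube minor-universality. arXiv:2501.13730, 2025.
6. S. Beretta, P. Bonizzoni, G. Della Vedova, R. Dondi, and Y. Pirola. Parameterized complexity of k-anonymity: hardness and tractability. arXiv:0910.3148.
7. J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *ICALP*, 2010.
8. P. Bonizzoni, G. Della Vedova, and R. Dondi. The k-anonymity problem is hard. arXiv:0707.0421.
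9. V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. On the complexity of the k-anonymization problem. arXiv:1004.4729, 2010.
10. R. Dondi, G. Mauri, and I. Zoppis. The l-diversity problem: tractability and approximability. *Theoretical Computer Science*, 511, 2013.
11. T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. In *SODA*, 2008.
12. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
13. E. Hogan, L. Michel, A. Scott, Y. Tamitegama, J. Tan, and D. Tsarev. Tight bounds for hypercube minor-universality. arXiv:2502.06629, 2025.
14. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63, 2001.
15. K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744.
16. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.
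17. A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.
18. H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.
19. T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
20. R. C.-W. Wong, J. Li, A. W.-C. Fu, and K. Wang. (α, k)-anonymous data publishing. *J. Intelligent Information Systems*, 33:209–234, 2009.
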